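# Learning Unknown Intervention Targets with One Test per Variable and without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of finding the variables whose causal mechanisms change across environments when the causal graph is unknown. Existing nonparametric methods rely on faithfulness, and they either search over conditioning sets or first recover the exogenous noises. We show that none of this is needed when the mechanisms vary separately from one another. Suppose that each environment draws its mechanisms independently, and let $X$ and $X'$ be two samples from the same environment. In every causally sufficient model with a positive pooled density, $X_i$ is dependent on $X_i'$ given $X_{-i}$ exactly when $X_i$ is a target whose intervention can move its own marginal distribution. The remaining targets are not identifiable in general. The graph, the mechanisms and the type of intervention are arbitrary.

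The same principle applies to finitely many fixed environments, including the noise-intervention model of Yang, Salehkaleybar and Kiyavash. Under a graphical condition it extends to latent confounders, and in generic discrete models it then finds the observed targets exactly even when the confounders are intervened on. For sparse discrete models with $n$ variables, the minimax number of environments is $\Theta(\log n)$ with two samples in each. With only two environments, the problem is NP-hard under randomized reductions even assuming faithfulness, but we solve it in closed form for perfect interventions and for symmetric changes of additive noise.

## 1 Introduction

A structural causal model (SCM) generates each variable from its direct causes through a mechanism, and an intervention replaces some of these mechanisms. Often the analyst sees the resulting environments without being told which mechanisms were replaced. A drug may act on unintended proteins, and a fault in one service of a computing system disturbs many others. Finding the intervention targets is then the main purpose of the analysis.

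This paper asks whether the targets can be found without doing causal discovery. The standard approach declares a variable to be a non-target if one of its conditional distributions is the same in all environments (Jaber et al., 2020; Mooij et al., 2020; Squires et al., 2020). This requires faithfulness and a search over conditioning sets. Yang et al. (2024) avoid the exponential search by recovering the changing noises with nonlinear ICA and matching them to variables. They require that only exponential-family noises change, that there are more environments than targets, and that a form of faithfulness holds. With latent confounders, the changing noises must also be functions of the observed variables.

We propose a *self-regression* test. We regress a function of $X_i$ on information about the environment, view the fitted value as a function of the observation $x$, and check whether it depends on $x_i$.

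The idea is easiest to see in a linear SCM $X=WN$ whose noise means vary independently across environments. Let $X'$ be a second sample from the same environment. The least-squares regression of $X'$ on $X$ has coefficient matrix $W\operatorname{diag}(c)W^{-1}$, where $c_i$ is the share of the variance of $N_i$ that is due to the environment. This matrix is triangular in the causal order, so its diagonal is $c$. One does not need to know the order to read a diagonal. We show that this argument extends to nonparametric models.

Our contributions are as follows.

- Under causal sufficiency, self-regression identifies the targets that affect their own marginals, for all parameter values and all types of intervention (Theorem 1). It uses $n$ nonadaptive tests, whereas methods based on invariance tests need $n2^{n-1}$ in the worst case (Proposition 2).
- With latent confounders, we obtain inner and outer bounds on the targets without recovering any noise, and conditions for exact identification that allow the confounders to be targets (Theorem 2).
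- With two environments, we prove a hardness result and give formulas for two important classes of interventions (Theorem 3).
- For sparse discrete models, we give a uniform finite-sample guarantee that is minimax optimal in the dimension and the signal strength (Theorem 4).

All proofs are in Appendix A.

## 2 Preliminaries

**Structural Causal Models.** Let $G$ be a DAG on observed variables $X=(X_1,\dots,X_n)$ and a finite set $L$ of latent variables, which have no parents. Causal sufficiency means $L=\emptyset$. Each variable takes values in a standard Borel space with a $\sigma$-finite base measure. The *mechanism* of a variable $v$ is its conditional density $k_v(x_v\mid pa_v)$ given its parents. A set of observed variables is *ancestral* if it contains the observed parents of its members. We write $Ch(\cdot)$ for children and $X_{-i}$ for $X$ without $X_i$.

**Interventions.** An intervention replaces a mechanism by any other conditional density given the same parents. It may change the noise, change the structural function, or ignore some parents. Let $\Theta_v$ be the set of mechanisms available to $v$. Each $\theta\in\Theta=\prod_v\Theta_v$ gives a law $P_\theta$ of $X$, with density $p_\theta$ and expectation $\mathbb E_\theta$.

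**The Reference Law.** We fix a reference $\theta^0$ whose mechanisms are strictly positive. We write $P_0$ for its law and $w_\theta=p_\theta/p_0$. For $S\subseteq[n]$, let $L^2(S)\subseteq L^2(P_0)$ consist of the functions of $x_S$, and let $C_S=\mathbb E_0[\,\cdot\mid X_S]$ be the orthogonal projection onto it.

A function is *free of* $x_i$ if it agrees almost everywhere with a function of $x_{-i}$. Otherwise it *depends on* $x_i$. Since $P_0$ has the same null sets as a product measure, Fubini's theorem gives
$$L^2(S)\cap L^2(S')=L^2(S\cap S').\tag{1}$$

## 3 Methodology

### 3.1 Problem definition

An environment is one choice of $\theta$. The *targets* $T$ are the variables whose mechanisms vary across environments, and $T_O$ and $T_L$ are the observed and latent targets. The graph and the mechanisms are unknown. We consider three forms of heterogeneity.

**Assumption 1.** One of the following holds.

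(a) *Independent changes.* Environments are i.i.d., and each draws its mechanisms $\theta_v$ independently across $v$. We observe two conditionally independent samples $X,X'$ from each. The reference $\theta^0$ consists of the mean mechanisms, so $P_0$ is the pooled law.

(b) *Spanning changes.* We know the laws of $D$ environments, one of which is $\theta^0$. Their density ratios $w_e$ lie in $L^2(P_0)$, and the linear span $\mathcal S$ of these ratios contains $w_\theta$ for every $\theta\in\Theta$.

(c) *Noise changes.* We know the laws of $D$ environments, one of which is $\theta^0$. Each target satisfies $X_t=f_t(PA_t,N_t)$, where $f_t(pa,\cdot)$ is a diffeomorphism of $\mathbb R$. In environment $e$, the noise $N_t$ has a density proportional to $Q_t(u)\exp(\lambda_t(e)s_t(u))$. Here $Q_t>0$, and $s_t$ is strictly monotone in $|u|$ or in $u$. The matrix $(\lambda_t(e)-\lambda_t(0))_{e,t}$ has rank $|T|$.

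Part (a) is the usual model of independent causal mechanisms (Huang et al., 2020; Guo et al., 2023). Part (c) is the model of Yang et al. (2024) with full support, and $D=|T|+1$ environments suffice for it.

Part (b) allows dependent changes but can require many environments. It holds for a factorial experiment with unknown labels. It also holds almost surely if each target mixes $d_t$ fixed mechanisms, the mixing weights are drawn i.i.d. across environments from any joint density, and $D\ge\prod_td_t$. Indeed, $p_\theta$ is linear in the tensor product of the weight vectors, and that many random tensor products span the whole tensor space.

Some targets cannot be located. Let $X_1$ be a uniform bit and $X_2=X_1\oplus N$, with the law of $N$ changing. Exchanging the two variables gives the same data with a different target. In this example the intervention never affects the marginal of its own target.

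**Definition 1 (Effective target).** An observed target $i$ is *effective* if changing $\theta_i$ alone can change the marginal law of $X_i$. Under Assumption 1(b), this means that two elements of $\Theta$ that differ only at $i$ give different marginals. Under Assumption 1(a), it means that
$$\tau_i(\varphi):=\mathbb E\,\operatorname{Var}\big(\mathbb E_\theta\varphi(X_i)\,\big|\,\theta_{-i}\big)>0$$
for some bounded $\varphi$. We denote the set of effective targets by $T^*$.

### 3.2 Self-regression under causal sufficiency

In the three parts of Assumption 1, define an operator $M$ on $L^2(P_0)$ as follows:

- (a) $Mf=\mathbb E[f(X')\mid X]$;
- (b) $Mf$ is the orthogonal projection of $f$ onto $\mathcal S$;
- (c) $Mf=\mathbb E_0[f(X)\mid (w_e(X))_e]$.

In each case $Mf$ is a function of $x$ determined by the law of the data. The *candidate set* is
$$K=\{i: M\varphi\text{ depends on }x_i\text{ for some bounded function }\varphi\text{ of }x_i\}.$$

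**Proposition 1.** *Under causal sufficiency and Assumption 1, $M$ is self-adjoint and positive semidefinite, and it commutes with $C_A$ for every ancestral set $A$.*

Commutation is the nonparametric form of triangularity. Together with positive semidefiniteness, it rules out the cancellations that a faithfulness assumption would normally exclude.

**Theorem 1.** *Assume causal sufficiency. Then $K=T^*$ under Assumption 1(a) or 1(b), and $K=T$ under Assumption 1(c). In particular, under Assumption 1(a),*
$$i\in T^*\quad\Longleftrightarrow\quad X_i\not\perp\!\!\!\perp X_i'\mid X_{-i}.$$

There is no exceptional set of parameters. Under Assumption 1(c), the theorem removes the faithfulness assumption, the ICA step and the matching phase of Yang et al. (2024).

**Example 1.** Let
$$X_1=N_1,\quad X_2=X_1+N_2,\quad X_3=X_2-\tfrac12X_1+N_3,\quad X_4=X_3+N_4,$$
with Gaussian noises of variances $1,1,\frac14,1$. Each environment draws the means of $N_2$ and $N_4$ independently from $\mathcal N(0,1)$, and the other means are zero.

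In every environment, $X_2\mid X_3\sim\mathcal N(X_3,\frac12)$. The invariance criterion therefore misses the target $X_2$. Conversely, both the marginal and the full conditional of the non-target $X_3$ change. Self-regression gives $\mathbb E[X_1'\mid X]=0$ and
$$\mathbb E[X_2'\mid X]=\mathbb E[X_3'\mid X]=\tfrac12(X_2-X_1),\qquad \mathbb E[X_4'\mid X]=\tfrac12(X_2-X_1+X_4-X_3).$$
Exactly $X_2$ and $X_4$ appear in their own regressions.

The next result shows that no better search over conditioning sets could match Theorem 1.

**Proposition 2.** *Suppose that an algorithm can only ask whether a conditional independence holds within environments, or whether a conditional distribution is the same in all environments. To identify $T$, it needs $n2^{n-1}$ queries in the worst case. This holds even for causally sufficient linear Gaussian models that satisfy Assumption 1(a) and have $T=T^*$.*

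### 3.3 Self-regression in the presence of latent confounders

We now work under Assumption 1(b) and allow latent variables to be targets. A *confounded component* is a connected component of the graph that keeps only the edges out of latent variables. The variables in $T_O\cup Ch(T_L)$ are *directly affected*.

Exact identification needs some restriction on the graph. If we hide $X_1$ and drop $X_4$ in Example 1, the data are also generated by $X_3\to X_2$ with target $X_3$. The difficulty is that $X_2$ is confounded with its own descendant.

**Assumption 2.** The observed variables can be split into ordered layers with two properties. Every edge between observed variables points to a later layer. Every directly affected variable lies in the last layer that its confounded component meets.

This places no restriction on components without targets. It holds whenever all targets are observed and have no latent parents. Yang et al. (2024) show that their noise-recovery assumption forces that special case in linear non-Gaussian models.

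A child of a latent target may belong to $K$, so we add a pruning step. Call $S\subseteq[n]$ *closed* if $M$ maps $L^2(S)$ into itself. By (1), there is a smallest closed set $\mathrm{cl}(i)$ containing $i$. Let $\mathrm{rk}(S)$ be the dimension of the linear span of the marginal laws of $X_S$ across environments.

**Algorithm 1 (Self-regression with pruning).**

1. Compute $K$.
2. For each $i\in K$, start from $S=\{i\}$. While some $Mf$ with $f\in L^2(S)$ depends on a coordinate outside $S$, add that coordinate to $S$. The final set is $\mathrm{cl}(i)$.
3. Return $K'=\{i\in K:\mathrm{rk}(\mathrm{cl}(i))>\mathrm{rk}(\mathrm{cl}(i)\setminus\{i\})\}$.

Let $d_t\ge2$ be the dimension of the span of $\Theta_t$. The sets $K$, $K'$ and $T^*$ are determined by the reference mechanisms together with $d_t-1$ further mechanisms for each target that complete a basis. With finite state spaces, we regard these mechanisms as the parameters of the model.

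**Theorem 2.** *Let Assumption 1(b) hold.*

*(a) Under Assumption 2,*
$$T^*\subseteq K'\subseteq K\subseteq T^*\cup Ch(T_L).$$
*In particular, $K=T^*$ if no latent variable is a target.*

*(b) Let $G$ be any graph in which each latent target has at least two children. Suppose that each variable $v$ has finitely many states, and at least $\prod_td_t$ of them, where $t$ ranges over the targets among $v$ and its latent parents. Then, for Lebesgue-almost all parameters,*
$$K'\subseteq T_O=T^*\subseteq K.$$

*Under the conditions of both parts, $K'=T_O$ for almost all parameters.*

**Remark 1.** With finite state spaces, Theorem 2 also applies under Assumption 1(a), since the algorithm uses only $P_0$ and $\mathcal S$. The probability table of $(X,X')$ is the matrix $\mathbb E[p_\theta p_\theta^\top]$. Its column space is the span of the $p_\theta$ over the support of $\theta$, and this support is a product set. Adding the mean mechanisms to the sets $\Theta_v$ does not change the span.

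### 3.4 Two environments

Two environments in which many mechanisms change together generally violate Assumption 1. Faithfulness still identifies the targets (Jaber et al., 2020). Here faithfulness means that every conditional independence and every invariance follows from d-separation in $G$, after adding one vertex that points to the targets. We show that it does not make the targets efficiently computable, whereas two classes of interventions admit formulas.

**Theorem 3.** *Assume causal sufficiency and two environments with laws $P_0$ and $P_1$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm computes $T$ from the exact means and covariances of faithful linear Gaussian models, even if only the noise means change.*

*(b) Suppose that $P_1$ replaces the mechanism of each target $t$ by a positive density $\pi_t(x_t)$. Then, for almost every $x_i$,*
$$\mathbb E_1\!\left[\frac{p_0(x_i,X_{-i})}{p_1(x_i,X_{-i})}\right]=\begin{cases}1,& i\notin T,\\ p_0(x_i)/\pi_i(x_i),& i\in T.\end{cases}$$
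*This identifies exactly the targets for which $\pi_i$ differs from the observational marginal.*

*(c) Suppose that the variables are real and each target satisfies $X_t=f_t(PA_t)+N_t$, with the same $C^1$ function $f_t$ in both environments. Let the two densities of $N_t$ be positive and even, with a log ratio $\ell_t$ that is $C^1$, nonconstant and monotone in $|u|$. Assume that all $X_i$, $N_t$, $\ell_t'(N_t)$ and $\partial_if_t(PA_t)$ are square integrable under $P_0$. Then*
$$T=\Big\{i:\ \mathbb E_0\big[X_i\,\partial_i\log(p_1/p_0)(X)\big]\ne0\Big\}.$$

Parts (b) and (c) need neither faithfulness nor a functional form for the non-target mechanisms. The left side in (b) is the partial dependence function of the density ratio (Friedman, 2001).

## 4 Sample complexity

Assume causal sufficiency and Assumption 1(a), and let each variable take at most $q$ values. We observe one pair $(X,X')$ from each of $D$ environments. The strength of a target is $\tau_i=\max_y\tau_i(\mathbf 1_{\{y\}})$.

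For $S\not\ni i$, let $P(s,a,y)$ be the law of $(X_S,X_i,X_i')$. With the convention $0/0=0$, define
$$\mathrm{dep}_i(S)=\sum_{s,a,y}\Big|P(s,a,y)-\frac{P(s,a)P(s,y)}{P(s)}\Big|,\qquad \Psi_i=\min_{|S|\le\Delta}\ \max_{|S'|\le\Delta}\mathrm{dep}_i(S\cup S'),$$
where $S$ and $S'$ exclude $i$. Let $\hat\Psi_i$ be the same quantity for the empirical law. For fixed $\Delta$ and $q$, it is computable in polynomial time.

**Theorem 4.** *Suppose that:*

1. *every Markov blanket in $G$ has at most $\Delta$ elements, or the targets and their parents number at most $\Delta$ in total;*
2. *$P_0(x_i\mid x_S)\ge\varepsilon$ whenever $i\notin S$ and $|S|\le2\Delta$;*
3. *$\tau_i\ge\tau$ for every $i\in T^*$.*

*Then $\{i:\hat\Psi_i>\varepsilon\tau/2\}=T^*$ with probability at least $1-\delta$, provided that*
$$D\ \ge\ \frac{128}{\varepsilon^2\tau^2}\Big(q^{2\Delta+2}+(2\Delta+1)\log n+\log\frac1\delta\Big).$$
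*Conversely, let $\tau<1/4$ and $D\le(\log n)/(16\tau^2)$. Every estimator fails with probability at least $1/4$ on some such model with binary variables, $\varepsilon=1/2$ and a known empty graph.*

For fixed $q,\Delta,\varepsilon$, the rate $(\log n)/\tau^2$ is therefore optimal, and knowing the graph does not improve it. The bound involves no minimal edge strength. Under the first alternative in condition 1, it does not involve the number of targets either.

## 5 Comparison with previous work

Invariance-based methods (Squires et al., 2020; Jaber et al., 2020; Mooij et al., 2020; Huang et al., 2020) can work with two environments, and some allow arbitrary confounding. They therefore cover cases outside our assumptions, at the price of faithfulness and a combinatorial search. Squires et al. require every conditional distribution of a target to change. Under Assumption 1, we need at most a condition on its marginal. Mazaheri et al. (2026) relax faithfulness in the different setting where the experimenter chooses the interventions.

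Testing conditional independence between two samples from one environment is an idea of Guo et al. (2023), who use it to learn the graph. Karlsson and Krijthe (2023) use it to detect confounding. Both assume faithfulness to a graph with replicated variables. The fact that non-targets pass our test can be read from that graph by d-separation. To our knowledge, the test itself and its converse without faithfulness are new.

The closest precursor without a graph search is due to Schkoda and Janzing (2026). In linear models, they intersect the anomalous coordinates of $X$ with those of $\Sigma^{-1}X$. For generic acyclic models this locates a single target. With several targets, it can retain parents of targets that are also descendants of targets, such as $X_3$ in Example 1. Other methods exploit linear Gaussian structure (Varici et al., 2022; Xu et al., 2026), nonlinear additive noise (Chen et al., 2023), or invertible mechanisms with changing noises (Yang et al., 2024; Montagna and Locatello, 2026).

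Proposition 2 is analogous to the exponential lower bound for graph learning of Franquesa Monés et al. (2026). Gu et al. (2025) prove that finding an invariant prediction set is NP-hard. Theorem 3(a) concerns target identification under a faithfulness promise.

We also use two classical tools. Projection onto likelihood ratios gives the locally best unbiased estimator of Barankin (1949). The factorization over confounded components is that of Tian and Pearl (2002).

## 6 Conclusions

When mechanisms vary separately, the heterogeneity of the data defines a positive operator that is triangular in the causal order. Its diagonal reveals the effective intervention targets without faithfulness, noise recovery or knowledge of the graph.

Two limitations remain. When an affected variable is confounded with its descendants, we obtain only generic inner and outer bounds. Our results for latent confounders are also at the population level, and their sample complexity is open.

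## A Proofs

### A.1 Proof of Proposition 1

A bounded self-adjoint operator that maps a closed subspace into itself commutes with the orthogonal projection onto that subspace. We use this in each case.

**Case (a).** Define $(Rf)(\theta)=\mathbb E_\theta f$. By Jensen's inequality, $R$ is a contraction from $L^2(P_0)$ to the square-integrable functions of $\theta$. Its adjoint is $R^*F=\mathbb E[F(\theta)\mid X]$. Thus $M=R^*R$ is self-adjoint and positive semidefinite.

If $f\in L^2(A)$ and $A$ is ancestral, then $F=Rf$ is a function of $\theta_A$. Independence of the mechanisms gives
$$(R^*F)(x)=\frac{\mathbb E\big[F(\theta_A)\prod_jk_j^{\theta}\big]}{\prod_jk_j^0}=\frac{\mathbb E\big[F(\theta_A)\prod_{j\in A}k_j^{\theta}\big]}{\prod_{j\in A}k_j^0},$$
where each mechanism is evaluated at $(x_j\mid pa_j)$. This is a function of $x_A$. Hence $M$ preserves $L^2(A)$.

**Case (b).** Here $M$ is an orthogonal projection. We have $C_Aw_\theta=\prod_{j\in A}k_j^\theta/k_j^0=w_{\theta'}$, where $\theta'$ agrees with $\theta$ on $A$ and with $\theta^0$ elsewhere. Hence $C_A$ preserves $\mathcal S$.

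**Case (c).** Each $Z_t=s_t(N_t)$ is a function of $(X_t,PA_t)$. The Jacobians cancel in the density ratios, so
$$\log w_e=\sum_{t\in T}(\lambda_t(e)-\lambda_t(0))Z_t+\text{const}.$$
By the rank condition, the ratios generate the same $\sigma$-algebra as $Z=(Z_t)_{t\in T}$. Thus $M$ is the orthogonal projection onto the functions of $Z$.

The variables $Z_t$ with $t\in A$ are functions of $X_A$, and the others are jointly independent of $X_A$. Hence $C_A$ maps a function of $Z$ to a function of $(Z_t)_{t\in A\cap T}$. In particular, it preserves the range of $M$. ∎

### A.2 Proof of Theorem 1

Let $A$ be the set of proper ancestors of $i$, and let $B=A\cup\{i\}$. Both sets are ancestral. For a bounded function $\varphi$ of $x_i$, put
$$\psi=\varphi-C_A\varphi=\varphi(x_i)-\int\varphi(u)\,k_i^0(u\mid pa_i)\,du.$$
By Proposition 1, $M\varphi\in L^2(B)$ and $M\psi=M\varphi-C_AM\varphi$. Using (1), we obtain
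$$M\varphi\text{ is free of }x_i\iff M\varphi\in L^2(A)\iff M\psi=0.\tag{2}$$
Let $\theta'$ be $\theta$ with $\theta_i$ replaced by $\theta_i^0$. The law of $PA_i$ does not involve $\theta_i$, so
$$\mathbb E_\theta\psi=\mathbb E_\theta\varphi-\mathbb E_{\theta'}\varphi.\tag{3}$$

**Case (a).** The last term of (3) is the average of $\mathbb E_\theta\varphi$ over $\theta_i$. Also $MC_A\varphi\in L^2(A)$ is orthogonal to $\psi$. Therefore
$$\langle\psi,M\varphi\rangle=\langle\psi,M\psi\rangle=\|R\psi\|^2=\tau_i(\varphi).\tag{4}$$
Since $M=R^*R$, we have $M\psi=0$ if and only if $\tau_i(\varphi)=0$. By (2), $K=T^*$. Finally, $X_i\perp\!\!\!\perp X_i'\mid X_{-i}$ holds if and only if $\mathbb E[\varphi(X_i')\mid X]$ is free of $x_i$ for every bounded $\varphi$.

**Case (b).** We have $M\psi=0$ if and only if $\langle\psi,w_\theta\rangle=\mathbb E_\theta\psi=0$ for all $\theta\in\Theta$. By (3), this holds for every $\varphi$ if and only if $i\notin T^*$.

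**Case (c).** By the proof of Proposition 1, $M\varphi=C_BM\varphi$ is a function of $(Z_t)_{t\in B\cap T}$. If $i\notin T$, these are functions of $X_A$, so $i\notin K$.

Suppose that $i\in T\setminus K$. Then $M\varphi\in L^2(A)$ for every $\varphi$. Since $Z_i$ is independent of $X_A$, the function $\mathbb E_0[\varphi\mid Z_i]=\mathbb E_0[M\varphi\mid Z_i]$ is constant. Thus $X_i$ is independent of $Z_i$, and hence of $|N_i|$.

On the other hand, $N_i$ is independent of $PA_i$, and the set $\{u:|f_i(pa,u)|\le c\}$ is bounded for each $pa$ and $c$. Therefore
$$P_0\big(|X_i|\le c\,\big|\,|N_i|>r\big)\le P_0\Big(\inf_{|u|>r}|f_i(PA_i,u)|\le c\Big)\longrightarrow0\qquad(r\to\infty).$$
Independence would give $P_0(|X_i|\le c)=0$ for every $c$, a contradiction. ∎

### A.3 Proof of Proposition 2

Let $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma=I+\mathbf 1\mathbf 1^\top$. In the regression of $X_i$ on $X_S$, every slope equals $1/(|S|+1)$, so no conditional independence holds. The intercept vanishes exactly on the hyperplane
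$$H_{i,S}=\Big\{\mu:(|S|+1)\mu_i=\sum_{j\in S}\mu_j\Big\}.\tag{5}$$
The $n2^{n-1}$ hyperplanes with $i\notin S$ are distinct.

Every ordering of the variables represents these laws by a linear SCM on a complete DAG. Let $\mathcal M$ use any ordering, with independent $\mathcal N(0,1)$ intercepts for all variables. Let $\mathcal M_{i,S}$ order the variables as $S$, then $i$, then the rest. It fixes the intercept of $i$ at zero and draws the others in the same way.

All targets in these models are effective. The support of $\mu$ is $\mathbb R^n$ in $\mathcal M$ and $H_{i,S}$ in $\mathcal M_{i,S}$. Hence no conditional of a single variable is invariant in $\mathcal M$, and only $X_i\mid X_S$ is invariant in $\mathcal M_{i,S}$. Invariance of $X_Y\mid X_Z$ implies invariance of $X_j\mid X_Z$ for every $j\in Y$, so it never holds when $|Y|\ge2$.

Thus $\mathcal M$ and $\mathcal M_{i,S}$ have different targets and differ on exactly one query. On input $\mathcal M$, a correct algorithm must make all of these queries. ∎

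### A.4 Proof of Theorem 2

Both $M$ and $C_S$ are orthogonal projections. Hence $S$ is closed if and only if $C_S\mathcal S\subseteq\mathcal S$, in which case $C_S\mathcal S=\mathcal S\cap L^2(S)$. Also $\mathrm{rk}(S)=\dim C_S\mathcal S$. For closed $S\ni i$, it follows that
$$\mathrm{rk}(S)>\mathrm{rk}(S\setminus\{i\})\iff C_{S\setminus\{i\}}v=0\text{ for some nonzero }v\in\mathcal S\cap L^2(S).\tag{6}$$

**Part (a).** For an ancestral set $B$, the density of $X_B$ is a product over confounded components $\Gamma$ of the factors
$$Q^\theta_{\Gamma,B}=\int\prod_{v\in\Gamma\cap(B\cup L)}k_v^\theta\;dx_{\Gamma\cap L}.$$
Such a factor involves only the mechanisms of $\Gamma\cap B$ and of their latent parents.

Let $B$ be a union of initial layers. By Assumption 2, each component either has all its observed members in $B$ or has no directly affected member in $B$. In the second case its factor does not depend on $\theta$. Hence $C_Bw_\theta=w_{\theta'}$, where $\theta'$ agrees with $\theta$ on components of the first kind and with $\theta^0$ elsewhere. So $B$ is closed.

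Now fix $i$. Let $A$ be the union of the layers before that of $i$, and let $B$ also include the layer of $i$. Both sets are closed.

*Suppose that $i\in T^*$.* Choose $\theta,\theta'$ that differ only at $i$, and a bounded $\varphi$ with $\mathbb E_\theta\varphi\ne\mathbb E_{\theta'}\varphi$. Put $S=\mathrm{cl}(i)\subseteq B$ and $v=C_S(w_\theta-w_{\theta'})$. Then $v\in\mathcal S\cap L^2(S)$ and $\langle v,\varphi\rangle\ne0$.

The set $S\setminus\{i\}$ contains no descendant of $i$, so $C_{S\setminus\{i\}}v=0$. By (6), the rank drops. Moreover, $M\varphi\in L^2(S)$ and $\langle v,M\varphi\rangle=\langle v,\varphi\rangle\ne0$. Hence $M\varphi\notin L^2(S\setminus\{i\})$, so it depends on $x_i$ by (1). Thus $i\in K'$.

*Suppose that $i\notin T^*\cup Ch(T_L)$.* Given $\theta$, let $\theta'$ replace $\theta_i$ by $\theta_i^0$. The component $\Gamma$ of $i$ has no directly affected member in $A$. Therefore the conditional density of $X_i$ given $X_A$ under $\theta'$, which is $Q^{\theta'}_{\Gamma,A\cup\{i\}}/Q^{\theta'}_{\Gamma,A}$, is the same as under $P_0$. With $h=C_A\varphi$, we get
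$$\mathbb E_\theta\varphi=\mathbb E_{\theta'}\varphi=\mathbb E_{\theta'}h=\mathbb E_\theta h.$$
The first equality uses $i\notin T^*$, and the last uses that $A$ contains no descendant of $i$. Thus $\varphi-h\perp\mathcal S$, and $M\varphi=Mh\in L^2(A)$. Hence $i\notin K$.

**Part (b).** Let $\theta$ range over the $\prod_td_t$ combinations of basis mechanisms. Consider the following properties.

- (G0) The functions $w_\theta$ are linearly independent.
- (G1) For every $S$ and every non-target $i\in S$, the map $c\mapsto(v-C_Sv,\ C_{S\setminus\{i\}}v)$ is injective, where $v=\sum_\theta c_\theta w_\theta$.
- (G2) Every observed target is effective and belongs to $K$.

By (6), these imply the claim. Properties (G0) and (G1) say that certain matrices have a nonzero maximal minor. Their entries are rational in the parameters. Where (G0) holds, the entries of $M$ are rational too, so (G2) also asks that certain rational functions are nonzero. It therefore suffices to verify all three properties at one strictly positive parameter value.

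*Construction.* Let each target $t$ produce a symbol $Y_t\in[d_t]$. Under its $a$-th mechanism, $Y_t$ equals $a$ with probability $1/2$ and is otherwise drawn uniformly. For each latent target $l$ and child $j$, let $Y_{jl}$ copy $Y_l$ with probability $1/2$ and otherwise be drawn uniformly. All these random choices are independent, and all these channels are invertible.

Let each variable encode its own symbol, if it has one, and its copies $Y_{jl}$, ignoring all other parents. To do so, partition its state space into one nonempty cell for each tuple of symbols, and choose uniformly within the cell. This last randomization affects neither the density ratios nor their conditional expectations, so we may work with the symbols.

The observed symbols form independent blocks, one for each target. The block is $\{Y_t\}$ for an observed target and $\{Y_{jl}:j\in Ch(l)\}$ for a latent target. Thus $\mathcal S=\bigotimes_t\mathcal S_t$, where $\mathcal S_t$ is the span of the density ratios of block $t$. Each $C_S$ is a tensor product over blocks. Two facts hold.

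1. If $S$ carries some symbol of block $t$, then $C_S$ is injective on $\mathcal S_t$. This is because the $d_t$ laws of that symbol are linearly independent. In particular, $\dim\mathcal S_t=d_t$.
2. If $S$ misses some symbol of block $t$, then $\mathcal S_t\cap L^2(S)$ consists of the constants.

Fact 2 is immediate for an observed target. For a latent target $l$, an element of $\mathcal S_l$ has the form $v=\mathbb E_0[V(Y_l)\mid\text{block }l]$. Suppose that it is free of $Y_{jl}$, and let $z$ be a value of the other symbols in the block. Then
$$\sum_y\big(V(y)-v(z)\big)P_0(Y_l=y,z)\,P(Y_{jl}=u\mid Y_l=y)=0\quad\text{for all }u.$$
Invertibility of the channel and positivity give $V(y)=v(z)$ for all $y$ and $z$. So $v$ is constant.

*Verification.* Fact 1 gives (G0). For (G1), note that $\mathcal S\cap L^2(S)=\bigotimes_t(\mathcal S_t\cap L^2(S))$. By Fact 2, each factor consists of the constants unless $S$ carries the whole block. In that case $S\setminus\{i\}$ still carries a symbol of the block, because $i$ is not a target and each latent target has two children. So $C_{S\setminus\{i\}}$ is injective on every factor, and hence on their tensor product.

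Finally, let $i$ be an observed target. It is effective, and $\mathcal S$ contains every function $\varphi$ of $Y_i$. Thus $M\varphi=\varphi$ for these functions, which proves (G2). ∎

### A.5 Proof of Theorem 3

**Part (a).** If Subset Sum can be decided in polynomial time on instances with at most one solution, then $\mathrm{NP}=\mathrm{RP}$. This follows from Valiant and Vazirani (1986), because the standard reductions from SAT through 3-SAT to Subset Sum can be taken to preserve the number of solutions (for the last step, use the construction of Cormen et al., 2009, Section 34.5.5).

Take such an instance, with positive integers $a_1,\dots,a_m$ and goal $b$. Create $n=2m+1$ variables, indexed by $*$ and by the pairs $(j,0),(j,1)$ for $j\in[m]$. Assign them the following vectors in $\mathbb Z^{m+1}$:
$$u_{j,0}=(m+1)(e_j,0),\qquad u_{j,1}=(m+1)(e_j,a_j),\qquad u_*=(1,\dots,1,b).$$
Let $\mu_i$ be the integer whose digits are the entries of $u_i$, in a base larger than $n$ times the largest entry. Set $P_0=\mathcal N(0,\Sigma)$ and $P_1=\mathcal N(\mu,\Sigma)$ with $\Sigma=I+\mathbf 1\mathbf 1^\top$. This input has polynomial size.

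No carries occur in (5), so $X_i\mid X_S$ is invariant if and only if
$$(|S|+1)u_i=\sum_{h\in S}u_h.$$
If $i$ belongs to the $j$-th pair, coordinate $j$ says that $S$ contains $|S|+1$ members of that pair, which is impossible.

If $i=*$, coordinate $j$ says that $|S|+1=(m+1)c_j$, where $c_j$ counts the members of the $j$-th pair in $S$. Since $1\le|S|+1\le2m+1$, this forces $c_j=1$ for all $j$. The last coordinate then says that $\sum_{(j,1)\in S}a_j=b$. Thus the invariances correspond exactly to the solutions.

If there is no solution, any complete DAG generates $(P_0,P_1)$, with every variable a target. If there is one solution $S$, order the complete DAG as $S$, then $*$, then the rest. All variables except $*$ are then targets, and the single invariance is implied by d-separation. As in Appendix A.3, there are no other invariances and no conditional independences. Both models are therefore faithful, and $*\notin T$ if and only if the instance has a solution.

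**Part (b).** Number the variables in causal order. We have $p_0/p_1=\prod_{t\in T}k_t^0/\pi_t$. Multiply this ratio, evaluated at $(x_i,z)$, by $p_1(x_i',z)$, where $z$ denotes the other coordinates.

Each $j\ne i$ contributes the factor $k_j^0(z_j\mid pa_j)$. In this factor, parent $i$ takes the value $x_i$ if $j\in T$ and the value $x_i'$ otherwise. Either way, the factors with $j>i$ integrate to one in reverse causal order.

If $i\notin T$, variable $i$ contributes $k_i^0(x_i'\mid pa_i)$, so the whole integral is one. If $i\in T$, it contributes $\pi_i(x_i')\,k_i^0(x_i\mid pa_i)/\pi_i(x_i)$. Integrating over $x_i'$ and the earlier variables gives $p_0(x_i)/\pi_i(x_i)$.

**Part (c).** We have $\log(p_1/p_0)=\sum_{t\in T}\ell_t(x_t-f_t(pa_t))$. Therefore
$$X_i\,\partial_i\log(p_1/p_0)=\mathbf 1_{\{i\in T\}}X_i\ell_i'(N_i)-\sum_{t\in T\cap Ch(i)}\ell_t'(N_t)\,X_i\,\partial_if_t(PA_t).$$
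Each $\ell_t'$ is odd and each $N_t$ is symmetric, so $\mathbb E_0\ell_t'(N_t)=0$. Since $N_t$ is independent of $PA_t$, the sum has mean zero.

For the same reason, the first term has mean $\mathbb E_0[N_i\ell_i'(N_i)]$ when $i\in T$. The function $u\ell_i'(u)$ is continuous, has constant sign and is not identically zero. The density of $N_i$ is positive, so this mean is nonzero. ∎

### A.6 Proof of Theorem 4

**Population gap.** Let $U$ consist of the targets and their parents. Let $S_i$ be the Markov blanket of $i$ under the first alternative in condition 1, and $U\setminus\{i\}$ under the second. Fix $S\supseteq S_i$ with $i\notin S$ and $|S|\le2\Delta$.

For a value $y$, put $\varphi=\mathbf 1_{\{y\}}$, $g=M\varphi$ and $g_S(a,s)=P(X_i'=y\mid X_i=a,X_S=s)$. For every value $b$ of $X_i$, we claim that
$$\mathbb E_0[g(b,X_{-i})\mid X_i,X_S]=g_S(b,X_S).\tag{7}$$
Under the first alternative, $P_0$ factorizes over $G$, so $X_i$ is independent of the remaining variables given $X_S$. This gives (7). Under the second, the posterior of $\theta$ given $X$ involves only $X_U$. Then $g$ is a function of $(x_i,x_S)$, and (7) again follows.

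If $i\notin T^*$, then $g$ is free of $x_i$ by Theorem 1. By (7), $g_S(b,s)$ does not depend on $b$, so $\mathrm{dep}_i(S)=0$. Choosing $S_i$ in the minimum gives $\Psi_i=0$.

If $i\in T^*$, choose $y$ attaining $\tau_i$, and let $\psi$ be as in Appendix A.2. It is a function of $(X_i,X_S)$, and $|\psi|\le1$. It is orthogonal to $g(b,X_{-i})$, which is a function of the proper ancestors of $i$. By (4) and (7),
$$\tau_i=\mathbb E_0\big[\psi\cdot\big(g_S(X_i,X_S)-g_S(b,X_S)\big)\big]\le\mathbb E_0\,\omega(X_S),$$
where $\omega(s)=\max_ag_S(a,s)-\min_ag_S(a,s)$. Condition 2 now gives
$$\mathrm{dep}_i(S)\ge\sum_{s,a}P(s,a)\,\big|g_S(a,s)-P(y\mid s)\big|\ge\varepsilon\,\mathbb E_0\,\omega(X_S)\ge\varepsilon\tau.$$
Choosing $S_i$ in the maximum gives $\Psi_i\ge\varepsilon\tau$.

**Concentration.** For fixed $s$, let two nonnegative tables in $(a,y)$ have row sums $r,\tilde r$, column sums $c,\tilde c$ and positive masses $m,\tilde m$. Then
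$$\Big\|\frac{r\otimes c}{m}-\frac{\tilde r\otimes\tilde c}{\tilde m}\Big\|_1\le\|r-\tilde r\|_1+|m-\tilde m|+\|c-\tilde c\|_1.$$
The bound also holds when a mass is zero. It follows that $\mathrm{dep}_i(S)$ is $4$-Lipschitz in the $\ell_1$ norm of the joint table.

There are at most $n^{2\Delta+1}$ relevant tables, each with at most $q^{2\Delta+2}$ cells. Apply Hoeffding's inequality to every subset of cells. The probability that some empirical table has $\ell_1$ error at least $\eta$ is at most
$$n^{2\Delta+1}\,2^{q^{2\Delta+2}}e^{-D\eta^2/2}.$$
For $\eta=\varepsilon\tau/8$, this is at most $\delta$. Outside this event, $|\hat\Psi_i-\Psi_i|<\varepsilon\tau/2$ for all $i$, which proves the upper bound.

**Lower bound.** In model $0$, all variables are independent uniform signs and there is no target. In model $j\in[n]$, each environment sets $P(X_j=1)=\frac12\pm\sqrt\tau$ with a fair random sign. Then $T^*=\{j\}$, $\tau_j=\tau$, and the pooled law is uniform.

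The likelihood ratio of one pair under model $j$ against model $0$ is $1+4\tau X_jX_j'$. For $D$ pairs, the uniform mixture of models $1,\dots,n$ therefore has $\chi^2$ divergence
$$\frac{(1+16\tau^2)^D-1}{n}\le1$$
from model $0$. The total variation distance is at most $1/2$. Hence the error probability under model $0$ and the average error probability under the other models sum to at least $1/2$. In one of these models, the error probability is at least $1/4$. ∎
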